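\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,enumitem,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\G}{\mathcal G}
\newcommand{\Full}{\mathsf{PathFull}}
\newcommand{\Samp}{\mathsf{PrefixSample}}
\newcommand{\Top}{\mathsf{PrefixTop}}
\newcommand{\Logit}{\mathsf{PrefixLogit}}
\newcommand{\Score}{\mathsf{SeqScore}}
\newcommand{\Ccov}{C_{\mathrm{cov}}}

\title{The Price of Hidden Logits in Autoregressive Post-Training}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask which generator interfaces allow efficient learning and post-training of autoregressive models of low logit rank. Logit queries are known to give polynomial-time learning, and Golowich, Liu, and Shetty asked whether conditional samples do too. Assuming subexponentially secure pseudorandom functions in $\mathsf{NC}^1$, we show that they do not, and we determine their cost. For a fixed vocabulary, logit rank $d$, and logit range $B$, learning from chosen-prefix samples takes time $(1+B/d)^{\Theta(d)}$, up to polynomial factors. When $d\gg B$, the cost is $e^{(1\pm o(1))B}$. The upper bound is a new, unconditional algorithm. The lower bound holds even if the learner also sees all logits along sampled trajectories, and all but the two smallest log probabilities at any prefix it chooses. Finite-precision sequence scores also fail alone, although scores and samples together give polynomial time. The same bounds hold for KL-regularized post-training, even when the reward is known and the base model has constant coverage.
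\end{abstract}

\section{Introduction}
\label{sec:intro}

A post-training algorithm reaches its base model through an interface, which may return text, a few log probabilities, or every logit. Rege~\cite{Rege} asked how much of the difficulty of post-training is due to the base distribution and how much to this interface. That work classifies interfaces by \emph{prefix control} (where the learner may query) and \emph{prefix observation} (what it sees there). Its separations use families built to hide one path or one trie, and its taxonomy puts chosen-prefix samples, chosen-prefix logits, and sequence scores in the same cell. It leaves open which interfaces support efficient algorithms on a class broad enough to model language.

There is a natural class on which to ask this. Golowich, Liu, and Shetty~\cite{GLSa,GLSb} found that the logits of modern language models form matrices of approximately low rank, and proved that such models can be learned in polynomial time from logit queries. With samples in place of logits, their running time is exponential in the size of the logits. They asked whether this can be avoided \cite[Problem~6.2]{GLSb}.

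It may seem that it can. Samples miss only the tokens that almost never occur, and those barely affect the output distribution. Samples also suffice for hidden Markov models~\cite{LM}. But query algorithms work by splicing the beginning of one trajectory onto the end of another. Suppose a generator detects splices and reacts by pushing its informative tokens far into the tail. A logit query still reads them, while a sampler never sees them. The cost of sampling should then depend on how many trajectories a $d$-dimensional linear state with logit range $B$ can reliably tell apart. We prove matching bounds of the form $(1+B/d)^{\Theta(d)}$.

\begin{table}[t]
\centering
\begin{tabular}{lll}
\toprule
Access beyond root-start rollouts with full logits & Time & Reference\\
\midrule
None & $(1+B/d)^{\Omega(d)}$ & Theorem~\ref{thm:lower}\\
Top $K-2$ log probabilities at chosen prefixes & $(1+B/d)^{\Omega(d)}$ & Theorem~\ref{thm:lower}\\
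Chosen-prefix samples, with or without the row above & $(1+B/d)^{\Theta(d)}$ & Theorems~\ref{thm:upper}, \ref{thm:lower}\\
Finite-precision sequence scores & $(1+B/d)^{\Omega(d)}$ & Theorem~\ref{thm:score}\\
Sequence scores and chosen-prefix samples & polynomial & Theorem~\ref{thm:score}\\
Chosen-prefix logits & polynomial & \cite{GLSa,GLSb}\\
\bottomrule
\end{tabular}
\caption{Time to learn generators of logit rank $d$ and logit range $B$ over a fixed vocabulary of size $K$, up to polynomial factors. Lower bounds use Assumption~\ref{ass:prf}. Theorem~\ref{thm:kl} transfers the table to post-training.}
\label{tab:main}
\end{table}

Table~\ref{tab:main} summarizes the results, which come in four steps. First, we give a sampling algorithm that does not estimate tail logits. Second, we prove a matching lower bound, which answers the question of \cite{GLSb} negatively. It also shows that, at large rank, estimating every logit by repeated sampling is optimal down to the constant in the exponent. Third, we treat sequence scores. Fourth, we transfer these results to KL-regularized post-training. The hard instances there have coverage coefficient at most $e$, so the barrier is different from the coverage barrier of \cite{FMR} and the reachability barrier of \cite{Rege}.

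Section~\ref{sec:setup} gives the definitions, and Sections~\ref{sec:upper}--\ref{sec:kl} carry out the four steps. The proofs are in the appendices.

\section{Setup}
\label{sec:setup}

\subsection{Autoregressive generators of low logit rank}

Let $\Sigma=\{1,\dots,K\}$ with $K\ge2$, and let $H$ be the horizon. A generator assigns a fully supported distribution $M(\cdot\mid p)$ on $\Sigma$ to each prefix $p\in\Sigma^{<H}$. The first $h<H$ tokens form a prompt, drawn from an arbitrary distribution $\rho$ that the learner can sample. The rest are drawn from $M$, and $P_M$ denotes the law of the whole string. Upper bounds allow any $h$ and $\rho$. Lower bounds use $h=0$ unless stated otherwise.

The centered logits are $\ell_a(p):=\log M(a\mid p)-\frac1K\sum_b\log M(b\mid p)$.

\begin{definition}
For $0\le t<H$, let $\mathbf L_t$ be the matrix with rows $p\in\Sigma^t$, columns $(s,a)\in\Sigma^{<H-t}\times\Sigma$, and entries $\ell_a(ps)$. The \emph{logit rank} of $M$ is $\max_t\operatorname{rank}\mathbf L_t$. The \emph{range} at $p$ is $\max_{a,b}|\ell_a(p)-\ell_b(p)|$. For $d,B\ge1$, the class $\G(d,B)$ consists of the generators with logit rank at most $d$ and range at most $B$ at every prefix.
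\end{definition}

Logit rank at most $d$ means that the logits are linear in a $d$-dimensional state, which each token updates linearly~\cite{GLSa}. Similarly, a function $g:\Sigma^n\to\mathbb R$ has \emph{Hankel rank} at most $D$ if the matrix $(g(ps))_{p\in\Sigma^t,\,s\in\Sigma^{n-t}}$ has rank at most $D$ at every cut $0\le t\le n$.

\subsection{Generator access and computational cost}

We use the interfaces of \cite{Rege}, with one addition, $\Top_{K-2}$.
\begin{itemize}[itemsep=1pt]
\item $\Full$ returns a fresh rollout and the full next-token distribution at each prefix it visits.
\item $\Samp(p)$ returns a draw from $M(\cdot\mid p)$.
\item $\Top(p)$ returns the most likely token, or $\bot$ if there is a tie.
\item $\Top_{K-2}(p)$ returns the $K-2$ most likely tokens with their log probabilities, breaking ties by index.
\item $\Logit_\xi(p)$ returns $\log M(\cdot\mid p)$ with entrywise error at most $\xi$.
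\item $\Score_\xi(y)$ returns the total log probability of a chosen completion with error at most $\xi$.
\end{itemize}
Restricting a learner to the local resets of \cite{Rege} costs at most a factor $H$, since it can query the ancestors of each prefix first.

A learner is a randomized algorithm that makes its queries and then outputs a sampling circuit with no oracle gates. Its running time includes writing this circuit. Real replies are delivered to as many bits as it requests, at unit cost per bit, and it must work for every admissible error and rounding. It \emph{learns} a class if, for every $M$ in the class, with probability at least $2/3$ the output law is within total variation $1/10$ of $P_M$.

Polynomially many queries suffice when time is unlimited, so the question is computational.

\begin{proposition}
\label{prop:stat}
For $h=0$ and with unbounded time, $\poly(K,H,d,\log B)$ ordinary rollouts suffice to learn $\G(d,B)$.
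\end{proposition}

\begin{assumption}
\label{ass:prf}
There are a constant $\alpha\in(0,1]$ and distributions $\mathcal F_\kappa$ over functions $\{0,1\}^\kappa\to\{\pm1\}$, each computed by a fan-in-two circuit of depth $O(\log\kappa)$, with the following property. For all large $\kappa$, no oracle circuit of size at most $2^{\kappa^\alpha}$ distinguishes $f\sim\mathcal F_\kappa$ from a uniformly random function with advantage $1/100$.
\end{assumption}

The \emph{polynomial version} of the assumption asks only for security against polynomial-size circuits. Naor and Reingold~\cite{NR} construct such functions from the decisional Diffie--Hellman assumption and from the hardness of factoring. Subexponential hardness of either problem gives Assumption~\ref{ass:prf}.

\subsection{KL-regularized outcome-reward post-training}

For a reward $r$ and $\beta>0$, a policy $\pi$ has value
\[
J_\beta(\pi):=\mathbb E_{x\sim\rho}\Bigl[\mathbb E_{y\sim\pi(\cdot\mid x)}r(x,y)-\beta\,\KL\bigl(\pi(\cdot\mid x)\,\|\,M(\cdot\mid x)\bigr)\Bigr].
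\]
The maximizer is $\pi^\star(y\mid x)\propto M(y\mid x)e^{r(x,y)/\beta}$. Substituting this formula shows that the regret of $\pi$ is
\begin{equation}
\label{eq:gibbs}
J_\beta(\pi^\star)-J_\beta(\pi)=\beta\,\mathbb E_{x\sim\rho}\KL\bigl(\pi(\cdot\mid x)\,\|\,\pi^\star(\cdot\mid x)\bigr).
\end{equation}
We write $\Ccov$ for a known upper bound on the coverage coefficient $\max_{x,y}\pi^\star(y\mid x)/M(y\mid x)$. As in \cite{Rege}, all generator queries are made before the policy is output, so the policy cannot call the generator.

\section{Learning from chosen-prefix samples}
\label{sec:upper}

Every token has probability at least $e^{-B}/K$, so about $e^B$ samples simulate a logit query. This is the exponential dependence noted in \cite[Remark~5.8]{GLSb}. The second term in the next bound is new.

\begin{theorem}
\label{thm:upper}
There is an absolute constant $C$ and an algorithm that, given $\Samp$ access to any $M\in\G(d,B)$, outputs with probability at least $9/10$ a sampler within total variation $\varepsilon$ of $P_M$. It runs in time
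\[
\min\bigl\{e^B,\ (K+KB/d)^{Cd}\bigr\}\cdot\poly(K,H,d,B,1/\varepsilon).
\]
For fixed $K$, the first factor is $(1+B/d)^{O(d)}$.
\end{theorem}

Samples reveal the logits in a window below the maximum, but truncating to that window destroys low rank. We instead multiply each logit difference by a polynomial cutoff that nearly vanishes outside the window. The resulting features can be estimated from samples, and they determine the next-token distribution up to a small error. They are polynomials in the $d$-dimensional state, so their Hankel rank is $(K+KB/d)^{O(d)}$.

It remains to learn a function of low Hankel rank from noisy values, without errors that grow exponentially with the length. Given $D$ and $\nu\in(0,1)$, let $N$ be the least positive integer with $2^N>(1+2N/\nu)^D$. Then $2\le N=O(D\log(2D/\nu))$.

\begin{lemma}
\label{lem:hankel}
Let $g:\Sigma^n\to[-1,1]$ have Hankel rank at most $D$, where $n\ge1$. Suppose we can evaluate $g$ anywhere with error at most $\nu$, and can sample from a distribution $\mu$ on $\Sigma^n$. In time $\poly(K,n,N,1/\varepsilon,\log(1/\delta))$ we can construct an oracle-free predictor $\widehat g$, evaluable within the same time bound, such that with probability at least $1-\delta$,
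\[
\Pr_{y\sim\mu}\bigl(|\widehat g(y)-g(y)|>7nN^2\nu\bigr)\le\varepsilon .
\]
\end{lemma}

\begin{algorithm}[t]
\caption{Learning a function of low Hankel rank from noisy values}
\label{alg:hankel}
Let $\widetilde g$ denote the cached oracle replies. Maintain prefix sets $P_t\subseteq\Sigma^t$ and suffix sets $S_t\subseteq\Sigma^{n-t}$ for $1\le t\le n$, all initially empty. The set $P_0$ contains only the empty string, with coefficient $c_0=1$.

\smallskip
\textbf{Prediction at $y$.} Using a deterministic linear programming routine, find $c_t\in[-1,1]^{P_t}$ for $1\le t\le n$ such that $|e_t(s)|\le4N\nu$ for all $t$ and all $s\in S_t$, where
\[
e_t(s):=\sum_{p\in P_{t-1}}c_{t-1}(p)\,\widetilde g(p\,y_t\,s)-\sum_{p\in P_t}c_t(p)\,\widetilde g(p\,s).
\]
Return $\widehat g(y):=\sum_{p\in P_n}c_n(p)\widetilde g(p)$, or $0$ if the program is infeasible. The predictor \emph{fails} at $y$ if the program is infeasible or $|\widehat g(y)-\widetilde g(y)|>6nN^2\nu$.

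\smallskip
\textbf{Update after a failure at $y$.}
\begin{enumerate}[itemsep=1pt,topsep=2pt]
\item If the program is infeasible, find $t$ for which no $c\in[-1,1]^{P_t}$ satisfies
\[
\Bigl|\widetilde g(y_{\le t}s)-\sum_{p\in P_t}c(p)\widetilde g(ps)\Bigr|\le2N\nu\quad\text{for all }s\in S_t\cup y_{t+1}S_{t+1},
\]
omitting the second set when $t=n$. Add $y_{\le t}$ to $P_t$.
\item Otherwise, find $t$ with $|e_t(y_{>t})|>6N^2\nu$. Add $y_{>t}$ to $S_t$.
\end{enumerate}
\end{algorithm}

Algorithm~\ref{alg:hankel} proves the lemma. Predicting by a linear program and adding a suffix when a discrepancy appears are ideas from \cite{GLSb}. We need a version that applies to the features under an arbitrary distribution, and we obtain it from a worst-case bound on the number of failures.

\section{A matching lower bound}
\label{sec:lower}

The hard generator writes a random seed, copies it many times, and answers with a pseudorandom function of the seed. The copies let a small linear state evaluate that function in one pass. A learner could take the computation apart by submitting inconsistent copies, so the generator also tests consistency.

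Put $\lambda:=\log(100K)$ and $B':=B-2\lambda$. Token $a$ carries the bit $a\bmod2$. A step has \emph{log-odds} $u$ if its bit is $1$ with probability $\sigma(u):=1/(1+e^{-u})$ and the token is uniform given its bit. Such a step has range at most $|u|+\log2$.

Fix integers $n,m,w\ge1$ and $\tau\ge4$, and let $q:=2^w$. A \emph{body} is a string of length $H_0:=nw+mnq$. Its first $nw$ bits encode a seed $x^0\in\mathbb Z_q^n$ in binary. Then come $m$ blocks, each made of $n$ groups of $q$ positions. We index these positions by $(j,i,v)\in[m]\times[n]\times\mathbb Z_q$. The body is \emph{honest} if the bit at each position $(j,i,v)$ is $\mathbf 1\{x_i^0=v\}$, so that every block is the one-hot encoding of the seed. Set
\[
\gamma:=\frac{\sin^2(\pi/q)}{1+\cos^2(\pi/q)},\qquad \Delta:=(1-3/\tau)\gamma .
\]
Then $\gamma\ge2/q^2$, and $\gamma=1$ when $q=2$.

\begin{lemma}
\label{lem:test}
There is a function $V$ from bodies to $[0,1]$ that is $0$ on honest bodies and at least $\Delta$ on all others, such that $1-V$ has Hankel rank at most $2\cdot9^\tau n$. It can be evaluated in polynomial time from $n^2\tau$ bits of advice.
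\end{lemma}

Let $\kappa\ge nq$ and draw $f\sim\mathcal F_\kappa$. For $x\in\mathbb Z_q^n$, write $f(x)$ for the value on the one-hot encoding of $x$, padded with zeros. By Barrington's theorem~\cite{Bar}, $f$ is computed by a five-state branching program with $m=\kappa^{O(1)}$ instructions, each reading one input bit. For an arbitrary body, define $F\in\{\pm1\}$ by running this program with instruction $j$ reading from block $j$. Then $F$ has Hankel rank at most $5$, and $F=f(x^0)$ on honest bodies.

\begin{definition}
\label{def:hard}
The generator $M_f$ uses log-odds $0$ in the seed. At position $(j,i,v)$ it uses log-odds
\[
B'\cdot\frac{\cos\bigl(2\pi(x_i^0-v)/q\bigr)-\cos^2(\pi/q)}{1+\cos^2(\pi/q)}.
\]
After the body it emits an answer token, with uncentered logits
\[
(\lambda F-B'V,\ -\lambda F-B'V,\ 0,\dots,0)\ \text{ if }K\ge3,\qquad(\lambda F-B'V,\ 0)\ \text{ if }K=2.
\]
All later tokens are uniform. The \emph{correct answer} is token $1$ if $f(x^0)=1$, and token $2$ otherwise.
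\end{definition}

A logit query reveals $F$ on every body. On a dishonest body with $K\ge3$, however, $F$ only determines the order of two very unlikely tokens. It does not even affect the normalizing constant. Increasing $q$ stores more seed bits in each dimension but weakens the consistency test, and balancing the two effects gives the exponent.

\begin{theorem}
\label{thm:lower}
Fix $K\ge2$. Consider a learner for $\G(d,B)$ with simultaneous access to $\Full$, $\Samp$, $\Top$, and $\Top_{K-2}$. Under Assumption~\ref{ass:prf}, there are constants $c,C>0$ such that the following hold whenever $H\ge B^C$.
\begin{enumerate}[label=(\roman*),itemsep=1pt]
\item For all $d,B\ge C$, its running time is at least $(1+B/d)^{cd}$.
\item For every $\eta\in(0,1)$ there is $C_\eta$ such that, if $B\ge C_\eta$ and $d\ge C_\eta B$, its running time is at least $e^{(1-\eta)B}$.
\end{enumerate}
Under only the polynomial version of the assumption, no such learner runs in time $\poly(H,d,B)$.
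\end{theorem}

Problem~6.2 of \cite{GLSb} also allows polynomial dependence on the norms in a rank-$d$ factorization of the logit matrices. These norms can be taken at most $B\sqrt d$ (Appendix~\ref{app:setup}). Theorem~\ref{thm:lower} therefore answers that problem negatively, already for exact low rank and two tokens.

The large logits need not appear on typical trajectories.

\begin{corollary}
\label{cor:benign}
Under Assumption~\ref{ass:prf} there is $C$ such that, for $B\ge C$, $d\ge CB^2$, and $H\ge B^C$, a learner with the same interfaces needs time $e^{B/3}$ even under the following promise. With probability at least $1-e^{-B/2}$, a rollout visits only prefixes of range at most $2\log(100K)$.
\end{corollary}

\section{Sequence scores}
\label{sec:score}

Sequence scores expose $F$ in $M_f$, because the tokens after the answer are uniform. In general, though, a score is a sum over many steps, and later steps can cancel what an earlier step reveals.

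\begin{theorem}
\label{thm:score}
\begin{enumerate}[label=(\roman*),itemsep=1pt]
\item Fix $K\ge2$. Under Assumption~\ref{ass:prf} there are $c,C>0$ such that, for $d,B\ge C$, $H\ge B^C$, and $\xi\ge(1+B/d)^{-cd}$, learning $\G(d,B)$ from $\Full$ and $\Score_\xi$ takes time at least $(1+B/d)^{cd}$.
\item For a suitable $\xi=1/\poly(K,H,d,B,1/\varepsilon)$, the interfaces $\Samp$ and $\Score_\xi$ together achieve the accuracy guarantee of Theorem~\ref{thm:upper} in time $\poly(K,H,d,B,1/\varepsilon)$.
\end{enumerate}
\end{theorem}

For the first part, we follow the answer with a short tail whose log probability cancels the dependence on $F$, except on one secret continuation. For the second, samples find a continuation made of likely tokens and estimate its probability. Subtracting this from the score gives the log probability of any prefix, however rare.

\section{Implications for KL-regularized post-training}
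\label{sec:kl}

Call a reward \emph{known} if the algorithm receives a circuit for $r/\beta$. Its size $S$ counts toward the running time.

\begin{theorem}
\label{thm:kl}
Let the base generator be an unknown member of $\G(d,B)$.
\begin{enumerate}[label=(\roman*),itemsep=2pt]
\item For every prompt distribution and every known reward with values in $[0,R]$, regret at most $\varepsilon\beta$ is achievable with probability $9/10$ in time $\poly(K,H,d,B,S,\Ccov,R/\beta,1/\varepsilon)$. It suffices to have $\Logit_\xi$, or both $\Samp$ and $\Score_\xi$, for an inverse polynomial $\xi$. With $\Samp$ alone, the time is multiplied by $\min\{e^B,(K+KB/d)^{Cd}\}$.
\item Fix any known reward with values in $[0,\beta]$, so that we may take $\Ccov=e$. The lower bounds of Theorems~\ref{thm:lower} and~\ref{thm:score}(i) hold, under the same assumptions and with adjusted constants, for achieving regret $\beta/10^4$ with probability $2/3$.
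\item In the setting of Theorem~\ref{thm:lower}(i), there is also a family with random prompts and an unknown $\{0,1\}$ reward, which may be queried at any string, with the following property. Every algorithm that uses the interfaces of that theorem and runs in time $(1+B/d)^{cd}$ has expected reward at most $0.52$ on some instance. With logits, polynomial time gives reward at least $0.97$ with probability $9/10$.
\end{enumerate}
\end{theorem}

For a fixed vocabulary and polynomial coverage, post-training from chosen-prefix samples thus costs $(1+B/d)^{\Theta(d)}$, up to polynomial factors. Part (iii) shows that the loss can appear in the reward as well as in the KL term.

The requirement that the output policy run on its own is essential here. A policy that could call the base model after training could resample $O(\Ccov)$ rollouts and approximate $\pi^\star$ to constant total variation. The theorem gives the cost of producing a trained model that no longer needs those calls.

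\section{Related work}
\label{sec:related}

Two lines of work are closest. The first studies access in post-training. Foster, Mhammedi, and Rohatgi~\cite{FMR} show that coverage lower-bounds the number of calls to a sampling oracle. Rege~\cite{Rege} separates root-start rollouts from local resets, and top-token access from samples, on specific families. Those bounds are unconditional query bounds. Ours concern running time, as Proposition~\ref{prop:stat} requires, and they separate interfaces that already have prefix control and rich observations.

The second line learns sequence models from queries. Conditional samples suffice when the matrix of conditional \emph{probabilities} has low rank~\cite{MKKZ,LM}. For low \emph{logit} rank, \cite{GLSa} shows that ordinary samples can encode noisy parity, and \cite{GLSa,GLSb} give logit-query algorithms. The parity example becomes easy once prefixes can be chosen. Nie et al.~\cite{Nie} quantify the ambiguity that a top-$k$ report leaves at one position, and leave adaptive attacks across positions open. Theorem~\ref{thm:lower} applies to such attacks. Practical extraction attacks recover hidden logits through a logit-bias parameter~\cite{Car}, which our lower-bound interfaces do not provide.

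Several of our tools are classical. Repeating an input so that a small automaton can evaluate a hard function goes back to Pitt and Warmuth~\cite{PW} and Kearns and Valiant~\cite{KV}. Angluin and Kharitonov~\cite{AK} defeat membership queries with consistency checks, for instance for intersections of automata. Our check adapts equality fingerprinting~\cite{KN} so that it fits inside one bounded logit, with the tradeoff between rank and range that a tight bound needs. Algorithm~\ref{alg:hankel} descends from automata learning~\cite{Ang,Bei} through \cite{GLSb}. Replacing a threshold by a low-degree polynomial is also a standard technique~\cite{KOS}.

\section{Conclusion}

For generators of low logit rank, prefix control gives polynomial time when the tail logits can be read, either directly or by combining scores with samples. With samples alone, the cost is $(1+B/d)^{\Theta(d)}$ for both learning and KL-regularized post-training.

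The lower bounds are worst-case and asymptotic, and they do not show that any deployed model is hard. Our upper bound assumes exact low rank. Its extension to the average-case approximation of \cite{GLSb} remains open, as does the exact cost of sequence scores alone.

\appendix

\section{Proofs for Section~\ref{sec:setup}}
\label{app:setup}

We use two standard inequalities:
\begin{align}
\TV(\operatorname{softmax}u,\operatorname{softmax}u')&\le\|u-u'\|_\infty,\label{eq:soft}\\
\TV(P_M,P_{M'})&\le\sum_{t=h}^{H-1}\mathbb E_{y\sim P_M}\TV\bigl(M(\cdot\mid y_{\le t}),M'(\cdot\mid y_{\le t})\bigr).\label{eq:chain}
\end{align}
The first holds because the derivative of the softmax in direction $v$ has $\ell_1$ norm at most $2\|v\|_\infty$. The second follows by coupling the generators one step at a time.

\begin{proof}[Proof of Proposition~\ref{prop:stat}]
Among the rows of $\mathbf L_t$, choose a basis of the row space with maximal volume, indexed by prefixes $p_{t,i}$. By Cramer's rule, the coordinate vector $\phi(p)$ of every row lies in $[-1,1]^d$, after padding with zeros. Entries of $\mathbf L_t$ lie in $[-B,B]$, so this factors $\mathbf L_t$ into row vectors of norm at most $\sqrt d$ and column vectors of norm at most $B\sqrt d$.

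The row of $pa$ in $\mathbf L_{t+1}$ is a restriction of the row of $p$ in $\mathbf L_t$. Hence
\[
\phi(pa)=\sum_i\phi_i(p)\,\phi(p_{t,i}a),\qquad \ell_a(p)=\sum_i\phi_i(p)\,\ell_a(p_{t,i}).
\]
The generator is thus described by $O(HKd^2)$ bounded parameters. Each logit is a sum of at most $d^H$ products of at most $H+1$ parameters, one in $[-B,B]$ and the others in $[-1,1]$. Rounding the parameters toward zero to multiples of $\zeta$ changes each logit by at most $d^H(H+1)B\zeta$.

By \eqref{eq:soft} and \eqref{eq:chain}, the class has a $0.01$-cover $\mathcal C$ in total variation with $\log|\mathcal C|\le\poly(K,H,d,\log B)$. From $O(1+\log|\mathcal C|)$ samples, the minimum-distance estimate over a finite class has error at most three times the best error in the class plus $0.01$, with probability $2/3$ \cite{DL}.
\end{proof}

\section{Proofs for Section~\ref{sec:upper}}
\label{app:upper}

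\subsection{Learning from noisy values}

Call a sequence of vectors \emph{separated} if each is at $\ell_\infty$ distance more than $\nu$ from every combination of its predecessors with coefficients in $[-1,1]$.

\begin{lemma}
\label{lem:pack}
A separated sequence of vectors with $\ell_\infty$ norm at most $1$, lying in a subspace of dimension at most $D$, has fewer than $N$ terms.
\end{lemma}

\begin{proof}
Suppose it has $N$ terms. Any two of the $2^N$ subset sums are more than $\nu$ apart, as one sees from the last index where the subsets differ. All of them have norm at most $N$. Comparing volumes of balls in the subspace gives $2^N\le(1+2N/\nu)^D$, contrary to the choice of $N$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:hankel}]
\emph{An update is always available.} Suppose the system in step~1 has a solution $c_t$ for every $t$. For $s\in S_t$, both sums in $e_t(s)$ are then within $2N\nu$ of $\widetilde g(y_{\le t}s)$, so the prediction program is feasible. Thus step~1 succeeds whenever it is invoked. If the program is feasible, telescoping gives
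\[
\sum_{t=1}^n e_t(y_{>t})=\widetilde g(y)-\widehat g(y).
\]
After a failure, some term exceeds $6N^2\nu$ in absolute value, so step~2 succeeds.

\emph{There are fewer than $2nN$ updates.} Let $G_t:=(g(ps))_{p,s}$ be the matrix at cut $t$. We show by induction that its rows indexed by $P_t$, and its columns indexed by $S_t$, are separated in order of insertion. By Lemma~\ref{lem:pack}, the induction hypothesis implies that all the sets have size at most $N-1$.

Suppose step~1 adds $y_{\le t}$. For each $c\in[-1,1]^{P_t}$, some suffix has discrepancy above $2N\nu$. Replacing $\widetilde g$ by $g$ changes it by at most $N\nu$. So the new row is more than $\nu$ from every allowed combination.

Suppose step~2 adds $s^\ast=y_{>t}$. Let $\bar e_t$ be $e_t$ with $g$ in place of $\widetilde g$. It is a combination of rows of $G_t$ whose coefficients have $\ell_1$ norm at most $2N$, and $|\bar e_t-e_t|\le2N\nu$. In particular, $|\bar e_t(s)|\le6N\nu$ for every old $s\in S_t$. If column $s^\ast$ were within $\nu$ of an allowed combination of the old columns, then
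\[
|e_t(s^\ast)|\le(N-1)\cdot6N\nu+2N\nu+2N\nu\le6N^2\nu,
\]
contradicting the choice of $t$. This completes the induction. Every update enlarges one of $2n$ sets, each of size below $N$.

\emph{Accuracy under $\mu$.} Test each predictor on $\lceil\varepsilon^{-1}\log(2nN/\delta)\rceil$ fresh samples. Update at the first failure, and stop if there is none. The predictor fails at every $y$ with $|\widehat g(y)-g(y)|>7nN^2\nu$. A predictor that violates the conclusion therefore passes with probability at most $\delta/(2nN)$, and at most $2nN$ predictors are tested.

Prediction uses only the values of $\widetilde g$ on the sets $P_{t-1}\Sigma S_t$, $P_tS_t$, and $P_n$. These form a table of polynomial size, which we store in the output.
\end{proof}

\subsection{From features to a generator}
\label{app:features}

Suppose we have $J$ features $g_j(p)\in[-1,1]$, each of Hankel rank at most $D$ on every $\Sigma^n$ with $n<H$. Suppose also that, for some $\nu$:
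\begin{enumerate}[label=(\alph*),itemsep=1pt]
\item each feature can be estimated at any prefix with error at most $\nu$, with high probability;
\item from values of all features at $p$ with error at most $\theta:=7HN^2\nu$, we can compute a distribution within total variation $\varepsilon/(2H)$ of $M(\cdot\mid p)$.
\end{enumerate}
Apply Lemma~\ref{lem:hankel} to every feature and every length $h\le n<H$, where $\mu$ is the law of the first $n$ tokens under $P_M$. Length $0$ needs just one evaluation. Use error probability $\varepsilon/(4HJ)$ and confidence parameter $1/(40HJ)$.

Let $Q=\poly(K,H,N,J,1/\varepsilon)$ bound the total number of evaluations and rollouts when all evaluations are accurate, and halt if this bound is exceeded. Make each evaluation with failure probability at most $1/(40Q)$. The learned generator applies (b) to the predicted features, and uses the uniform distribution if that procedure is undefined. With probability at least $0.95$, inequality \eqref{eq:chain} bounds its error by $\varepsilon/2+\varepsilon/4$. Finite-precision sampling adds at most $\varepsilon/4$.

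\paragraph{Linear features.}
Take $g_a(p):=(\ell_a(p)-\ell_1(p))/B$, which has Hankel rank at most $d$. A suitable $\nu=1/\poly(H,d,B,1/\varepsilon)$ makes $B\theta\le\varepsilon/(2H)$, so \eqref{eq:soft} gives (b). Every token has probability at least $e^{-B}/K$, so by the multiplicative Chernoff bound $O(Ke^B\nu^{-2}\log(KQ))$ samples give (a). This proves the bound $e^B\cdot\poly$ in Theorem~\ref{thm:upper}.

If instead we have $\Logit_\xi$ with $\xi\le\min\{\nu/4,1/(40QH)\}$, then one query gives (a), and each rollout can be simulated within total variation $H\xi$. This recovers polynomial-time learning from logits~\cite{GLSa,GLSb}, for any prompt distribution.

\subsection{Polynomial features}

For a sufficiently large absolute constant $C_0$, set
\[
L:=C_0\bigl(d\log(K+KB/d)+\log(2HB/\varepsilon)\bigr).
\]
It suffices to achieve time $e^{O(L)}$. Linear features do so if $B\le L$, so assume $B>L$. Note that $L\ge d$, and that $K$, $H$, $B$, and $1/\varepsilon$ are all at most $e^{L/C_0}$.

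Let $k:=\lceil64B^2/L\rceil$. For $|z|\le2B$, define
\[
\Psi(z):=\Pr\Bigl(\mathrm{Bin}\bigl(k,\tfrac12+\tfrac{z+2L}{8B}\bigr)\ge k/2\Bigr).
\]
This is a polynomial of degree at most $k$, with values in $[0,1]$ and Lipschitz constant at most $k/(8B)$. By Hoeffding's inequality,
\begin{equation}
\label{eq:psi}
\Psi(z)\ge1-e^{-2L}\ \text{ for }z\ge-L,\qquad \Psi(z)\le e^{-2L}\ \text{ for }z\le-3L.
\end{equation}
For $u\in\mathbb R^K$ of range at most $2B$, put
\[
W_a(u):=\prod_{b\ne a}\Psi(u_a-u_b),\qquad Z_{ab}(u):=W_a(u)W_b(u)\,\frac{u_a-u_b}{B}.
\]
The features at $p$ are these functions evaluated at $u=\log M(\cdot\mid p)$. They lie in $[-1,1]$.

\emph{Rank.} At a fixed cut and for a fixed suffix $s$, every difference $\ell_a(ps)-\ell_b(ps)$ is linear in the vector $\phi(p)\in\mathbb R^d$ of Appendix~\ref{app:setup}. Each feature is therefore a polynomial of degree at most $2Kk$ in $\phi(p)$. Since $B>L\ge d$, we have $k\le65B^2/d$. So the Hankel rank is at most
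\[
D:=\binom{2Kk+d}{d}\le\bigl(131eK(B/d)^2\bigr)^d\le(K+KB/d)^{7d}\le e^{7L/C_0}.
\]
Take $\nu:=e^{-L}$. Then $N=O(DL)$, and $\theta=7HN^2\nu\le e^{-L/2}$ for large $C_0$.

\emph{Estimation.} Let $u^\circ_a:=\max\{u_a,-4L\}$, and call $a$ \emph{low} if $u_a<-4L$. The vector $u^\circ$ has range at most $B$. The largest coordinate of $u$ is at least $-\log K\ge-L$. By \eqref{eq:psi}, if $a$ is low then $W_a(u)$ and $W_a(u^\circ)$ are both at most $e^{-2L}$. If $a$ is not low, the only factors of $W_a$ that change are those with $b$ low, and these lie in $[1-e^{-2L},1]$ at both points. It follows that every feature differs by at most $2Ke^{-2L}$ between $u$ and $u^\circ$.

With $O(e^{12L}\log(KQ))$ samples, the empirical token probabilities $\widehat M_a$ all have error at most $e^{-6L}$, with the required confidence. Then $\widehat u_a:=\log\max\{\widehat M_a,e^{-4L}\}$ is within $e^{-2L}$ of $u^\circ_a$. The features are $O(KB)$-Lipschitz in $\ell_\infty$ on the convex set of vectors of range at most $2B$. Evaluating them at $\widehat u$ thus gives error $O(KB)e^{-2L}\le\nu/2$, which leaves room for rounding. This proves (a).

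\emph{Decoding.} Given $\theta$-accurate values $\widehat W_a$ and $\widehat Z_{ab}$, let $A:=\{a:\widehat W_a\ge1/2\}$. By \eqref{eq:psi}, $A$ contains every token whose logit is within $L$ of the maximum. Tokens outside $A$ therefore have total probability at most $Ke^{-L}$. For $a,b\in A$,
\[
\Bigl|\frac{\widehat Z_{ab}}{\widehat W_a\widehat W_b}-\frac{u_a-u_b}{B}\Bigr|
\le4\bigl(\theta+|\widehat W_a\widehat W_b-W_aW_b|\bigr)\le16\theta.
\]
Fix $b\in A$ and output the softmax over $a\in A$ of $B\widehat Z_{ab}/(\widehat W_a\widehat W_b)$. By \eqref{eq:soft}, its error is at most $16B\theta+Ke^{-L}\le\varepsilon/(2H)$. This proves (b), and the total time is $e^{O(L)}$.

It remains to check the last sentence of Theorem~\ref{thm:upper}. If $B\le d$, then $e^B\le(1+B/d)^{d/\log2}$. If $B>d$, then $K\le(1+B/d)^{\log_2K}$. \qed

\section{Proofs for Section~\ref{sec:lower}}
\label{app:lower}

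\subsection{The consistency test}

\begin{proof}[Proof of Lemma~\ref{lem:test}]
Choose independent uniform vectors $\mathbf g_{k,l}\in\{0,1\}^n$ for $k\in[n]$ and $l\in[\tau]$. Say that $k$ \emph{misses} a nonzero $z\in\mathbb F_2^n$ if $\langle\mathbf g_{k,l},z\rangle$ is even for every $l$. For fixed $z$, these events are independent and have probability $2^{-\tau}$. More than $3n/\tau$ of them occur with probability at most $2^n2^{-3n}$. By a union bound over $z$, we can fix the vectors so that each nonzero $z$ is missed by at most $3n/\tau$ indices.

Call a body \emph{well formed} if each group contains exactly one bit equal to $1$. For any body and $j\ge1$, let $x^j_i\in\mathbb Z_q$ be the sum of those $v$ for which position $(j,i,v)$ has bit $1$. Define
\[
1-V:=\mathbf 1\{\text{well formed}\}\cdot\frac1n\sum_{k=1}^n\prod_{j=1}^m\prod_{l=1}^\tau\cos^2\Bigl(\frac\pi q\langle\mathbf g_{k,l},x^j-x^{j-1}\rangle\Bigr).
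\]
Each factor depends only on the inner product modulo $q$. Honest bodies have $V=0$, and bodies that are not well formed have $V=1$.

Any other body has $x^j\ne x^{j-1}$ for some $j$. Write the difference as $2^bz$, where $b<w$ and $z$ has an odd coordinate. If $\langle\mathbf g_{k,l},z\rangle$ is odd, then $2^b\langle\mathbf g_{k,l},z\rangle$ is nonzero modulo $q$, and the corresponding factor is at most $\cos^2(\pi/q)$. At least $(1-3/\tau)n$ indices $k$ have such a factor. Hence $V\ge(1-3/\tau)\sin^2(\pi/q)\ge\Delta$.

For the rank, consider a cut in block $j$, counting the seed as block $0$. The well-formedness indicator has rank at most $2$, since a viable prefix has either zero or one bit equal to $1$ in the current group. For fixed $k$, only the factors with block index $j$ or $j+1$ can depend on both sides of the cut, and there are at most $2\tau$ of them. Each $x^j$ is a sum of contributions from individual positions. So each such factor has the form $\cos^2(\psi(p)+\psi'(s))$, which has rank at most $3$. Rank is submultiplicative under entrywise products, giving the bound $2n\cdot3^{2\tau}$.
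\end{proof}

\subsection{The reduction}

\begin{lemma}
\label{lem:member}
Let $B\ge8\lambda$ and $H>H_0$. Then $M_f\in\G(3\cdot9^\tau n,B)$, and a rollout has a dishonest body with probability at most $H_0e^{-\gamma B'}$.
\end{lemma}

\begin{proof}
The log-odds at $(j,i,v)$ equal $\gamma B'$ if $v=x^0_i$, and lie in $[-B',-\gamma B']$ otherwise. So each copied bit is wrong with probability at most $e^{-\gamma B'}$, and each step of the body has range at most $B$. The answer step has range at most $\max\{2\lambda,B'+\lambda\}\le B$.

Fix a cut, and view each later uncentered logit as a function of the prefix. The copying logits lie in the span of the constant function and $2n$ others: for each $i$, the cosine and sine of $2\pi/q$ times the contribution of the prefix to $x_i^0$. The answer logits add at most $5+2\cdot9^\tau n$ dimensions. Centering stays within this span, whose dimension is at most $3\cdot9^\tau n$.
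\end{proof}

Set $\Lambda:=\Delta B'-\lambda$.

\begin{lemma}
\label{lem:reduce}
Let $B\ge8\lambda$. Suppose a time-$T$ learner with the interfaces of Theorem~\ref{thm:lower} learns every $M_f$, and
\begin{equation}
\label{eq:cond}
TH_0e^{-\Lambda}\le10^{-3},\qquad Tq^{-n}\le10^{-3}.
\end{equation}
Then an oracle circuit of size $\poly(T,\kappa,B,\tau)$ distinguishes $\mathcal F_\kappa$ from a random function with advantage more than $0.08$.
\end{lemma}

\begin{proof}
We have $H\le T$, because the learner writes a sampler with $H$ outputs. Given an oracle $O$, let $M^O$ be the generator of Definition~\ref{def:hard} with $F$ replaced by $O(x^0)$ on honest bodies and by $+1$ on dishonest ones. Each query to $M^O$ can be answered in polynomial time with at most one call to $O$, and without knowing the branching program. We use enough precision that the total sampling error is at most $10^{-3}$.

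The distinguisher runs the learner on $M^O$ for $T$ steps and draws one string from the resulting sampler. Let $X$ be its seed. If $O(X)$ has already been queried, or if there is no valid sampler, it accepts with probability $1/2$. Otherwise it guesses $+1$ if the answer token is $1$ and $-1$ if not, and accepts when the guess equals $O(X)$. For a uniformly random $O$, it accepts with probability exactly $1/2$.

Now let $O=f$. The generators $M^O$ and $M_f$ differ only at the answer step after a dishonest body. There, each uncentered logit that depends on $F$ is at most $-\Lambda<0$, and the others are $0$. For $K\ge3$, changing $F$ exchanges the probabilities of tokens $1$ and $2$ and changes nothing else. For $K=2$, token $2$ is the top token for either value of $F$. Consequently:
\begin{itemize}[itemsep=1pt]
\item $\Top$ and $\Top_{K-2}$ give identical replies under the two generators;
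\item the reply laws of $\Samp$ differ by at most $e^{-\Lambda}$ in total variation;
\item the reply laws of $\Full$ differ by at most $H_0e^{-\Lambda}$, by Lemma~\ref{lem:member}.
\end{itemize}
By \eqref{eq:cond}, the simulated run can be coupled to a run on $M_f$ with failure probability at most $0.002$, including sampling error.

In the run on $M_f$, with probability at least $2/3$ the sampler is within $0.1$ of $P_{M_f}$. Condition on such a run, which fixes a set of at most $T$ queried seeds. Under $P_{M_f}$, the seed avoids this set with probability at least $0.999$, and the body is honest with probability at least $0.999$. Given an honest body, the answer is correct with probability at least $1-Ke^{-\lambda}=0.99$. The acceptance probability is therefore at least
\[
\tfrac23(0.988-0.1)-0.002>0.58 .
\]
Fixing the best random bits makes the circuit deterministic.
\end{proof}

\subsection{Choosing the parameters}

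\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For (i) and (ii), take $\kappa:=\lceil B^{2/\alpha}\rceil$. In both cases we will have $nq\le B^2\le\kappa$. Then $H_0\le B^{O(1)}$, so $H_0+B\le H$ if $C$ is large. We will also have $T\le e^B$, so the circuit of Lemma~\ref{lem:reduce} has size $2^{O(B)}<2^{\kappa^\alpha}$ for large $B$. To contradict Assumption~\ref{ass:prf}, it therefore suffices to verify \eqref{eq:cond} and $3\cdot9^\tau n\le d$.

(i) Let $\Phi:=d\log(1+B/d)$. Elementary estimates give
\[
\min\{d,B\}\log2\le\Phi\le\min\{B,\sqrt{Bd}\}.
\]
Take $\tau:=6$ and $n:=\lfloor\min\{d,B\}/(3\cdot9^6)\rfloor$, and let $q$ be the largest power of two not exceeding $2(1+B/d)^{1/4}$.

If $B\le d$, then $q=2$, so $n\log q=\Omega(B)$ and $\gamma B=B$. If $B>d$, then $q>(1+B/d)^{1/4}$ gives $n\log q=\Omega(\Phi)$, and $\gamma B\ge2B/q^2\ge\sqrt{Bd}/3$. In both cases,
\[
n\log q=\Omega(\Phi),\qquad \gamma B\ge\tfrac13\max\{\Phi,\sqrt B\}.
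\]
Put $\Lambda':=\Delta B'/2-\lambda\le\Lambda$. Since $\Delta=\gamma/2$, we have $\Lambda'\ge\gamma B/5$ for large $B$. Also $\log H_0=O(\log B)=o(\sqrt B)$. For a small enough $c$, a large enough $C$, and every $T\le e^{c\Phi}$, we obtain
\begin{equation}
\label{eq:strong}
T(H_0+1)2^{-\Lambda'}\le10^{-3},\qquad Tq^{-n}\le10^{-3}.
\end{equation}
This implies \eqref{eq:cond}.

(ii) Take $q:=2$, $\tau:=\lceil6/\eta\rceil$, and $n:=\lceil2B\rceil$. The rank is at most $C_\eta B$, and $\Lambda\ge(1-\eta/2)B-3\lambda$. For $T\le e^{(1-\eta)B}$, both expressions in \eqref{eq:cond} tend to zero as $B$ grows.

For the polynomial version, take $q:=2$, $\tau:=6$, $B:=n$, $d:=3\cdot9^6n$, $\kappa:=2n$, and any polynomial horizon $H>H_0$. Every $T=\poly(n)$ satisfies \eqref{eq:cond} for large $n$, and the distinguisher has polynomial size.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:benign}]
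Take $q:=2$, $\tau:=6$, $n:=\lceil B\rceil$, and $\kappa$ as in (i). Let $k$ be the least odd integer above $10B$. Replace each copying position by a run of $k$ positions, with log-odds $+1$ if the intended bit is $1$ and $-1$ otherwise. Define honesty, $F$, and $V$ from the majority bit of each run.

By Hoeffding's inequality, each majority is wrong with probability at most $\exp(-2k(\sigma(1)-1/2)^2)\le e^{-B}$. A rollout is therefore honest with probability at least $1-e^{-B/2}$ for large $B$, and then every step has range at most $2\lambda$.

At a cut inside a run, the later logits lie in the span of the functions from Lemma~\ref{lem:member}, multiplied by indicators for the number of ones so far in the run. So the rank is $O(kn)=O(B^2)$. The proof of Lemma~\ref{lem:reduce} applies unchanged, with $H_0$ the new body length and $\Lambda=B/2-2\lambda$. Finally, \eqref{eq:cond} holds for $T\le e^{B/3}$ and large $B$.
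\end{proof}

\section{Proofs for Section~\ref{sec:score}}

\begin{proof}[Proof of Theorem~\ref{thm:score}(i)]
Use the body and parameters of Theorem~\ref{thm:lower}(i), and suppose $T\le e^{c\Phi}$. Let $n':=\lceil\Lambda'\rceil\le B/2$, and draw a secret $z$ uniformly from $\{0,1\}^{n'}$. Replace everything after the body by the following tail.
\begin{itemize}[itemsep=1pt]
\item The first bit $b_1$ has log-odds $u_1:=\lambda F+B'V$.
\item If $b_1=0$, the second bit $b_2$ has log-odds $u_2:=-\lambda F+B'(V-\Delta/2)$.
\item If $(b_1,b_2)=(0,1)$, the next $n'$ bits have joint law $\omega\,\mathrm{Unif}+(1-\omega)\delta_z$, where $\omega:=e^{\lambda F-2\lambda}$.
\item All other bits have log-odds $0$.
\end{itemize}

\emph{Membership in $\G(d,B)$.} We have $|u_1|,|u_2|\le B'+\lambda$. In the mixture, the log-odds vanish once the bits leave $z$. Along $z$, the next bit deviates with probability between $e^{-3\lambda}2^{-n'}$ and $1/2$. Thus every step has range at most $B$.

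For fixed tail bits, each log-odds is affine in $F$ and $V$, because every function of $F\in\{\pm1\}$ is affine. At cuts in the body, the rank bound of Lemma~\ref{lem:member} is therefore unchanged. At cuts in the tail, all later logits lie in the span of $1,\chi,\chi F,\chi V$, where $\chi$ indicates that the tail so far is a prefix of $01z$.

\emph{Scores of dishonest bodies.} Here $u_1,u_2\ge\Lambda'$. For $u\ge\Lambda'$, we have $|\log\sigma(u)|\le e^{-\Lambda'}$ and $\log\sigma(-u)=-u+\log\sigma(u)$. Omit the known contributions of fair bits and of choosing a token given its bit. With error at most $2e^{-\Lambda'}$, the log probability of the tail is then
\[
\begin{cases}
0,& b_1=1,\\
-u_1-u_2=-2B'V+B'\Delta/2,&(b_1,b_2)=(0,0),\\
-u_1+\log(\omega2^{-n'})=-B'V-2\lambda-n'\log2,&(b_1,b_2)=(0,1)\text{ and the next bits are not }z.
\end{cases}
\]
None of these values depends on $F$ or $z$, and neither does the probability of the body. Applying \eqref{eq:strong} with $T=e^{c\Phi}$ gives $2e^{-\Lambda'}\le\xi$. So an admissible score oracle may use these values on dishonest bodies, and exact scores in all remaining cases.

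\emph{Simulation.} The distinguisher answers score queries as if the tail never began with $01z$, using $O(x^0)$ for $F$ on honest bodies. It simulates $\Full$ in the same way. If a rollout is dishonest or has $(b_1,b_2)=(0,1)$, it stops and accepts with probability $1/2$. On an honest body $u_2\le-\Lambda'$, so each rollout causes a stop with probability at most $(H_0+1)e^{-\Lambda'}$.

This simulation is independent of $z$. The probability that one of its score queries has a tail beginning with $01z$ is therefore at most $T2^{-n'}$. When $O=f$, it agrees with a true run until one of these events occurs. By \eqref{eq:strong}, the coupling fails with probability at most $0.003$, including sampling error.

On an honest body, $2b_1-1=f(x^0)$ with probability $\sigma(\lambda)\ge0.99$. Use $2b_1-1$ as the guess in the proof of Lemma~\ref{lem:reduce}. The distinguisher accepts with probability $1/2$ for a random function and more than $0.58$ for $f\sim\mathcal F_\kappa$. Its size is $2^{O(B)}$, which contradicts Assumption~\ref{ass:prf}.
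\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:score}(ii)]
It suffices to estimate the linear features of Appendix~\ref{app:features}. Given $p$ and $a$, extend $pa$ to a full string as follows. At each step, estimate all next-token probabilities with error at most $\zeta/(2K)$, and append the empirically most frequent token. Its empirical probability is at least $1/K$, so the logarithm of that estimate has error at most $\zeta$.

Subtract these logarithms from the score of the full string. The result is the log probability of $pa$ given its prompt, with error at most $\xi+H\zeta$. Subtracting the corresponding result for token $1$ gives $\ell_a(p)-\ell_1(p)$ with error at most $2(\xi+H\zeta)$. Take $\xi=\nu/8$ and $\zeta=\nu/(8H)$. By Hoeffding's inequality, polynomially many samples suffice.
\end{proof}

\section{Proofs for Section~\ref{sec:kl}}

\begin{proof}[Proof of Theorem~\ref{thm:kl}]
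(i) Learn $\widehat M$ to total variation $\varepsilon_1$ with the available interface. On prompt $x$, the output policy $\widehat\pi$ draws $k$ responses from $\widehat M$ and selects one with probability proportional to $e^{r/\beta}$.

First suppose the responses come from $M$. Let $W:=\pi^\star(\cdot\mid x)/M(\cdot\mid x)$, which has mean $1$ and is at most $\Ccov$. By Jensen's inequality, response $y$ is selected with probability
\[
kM(y\mid x)\,\mathbb E\frac{W(y)}{W(y)+\sum_{i=2}^kW(Y_i)}\ \ge\ \pi^\star(y\mid x)\,\frac{k}{\Ccov+k-1}.
\]
The selected response is thus within total variation $\Ccov/k$ of $\pi^\star(\cdot\mid x)$. Replacing $M$ by $\widehat M$ gives
\[
\mathbb E_{x\sim\rho}\TV\bigl(\widehat\pi(\cdot\mid x),\pi^\star(\cdot\mid x)\bigr)\le\Ccov/k+k\varepsilon_1 .
\]
Every response has $\pi^\star$-probability at least $e^{-\Gamma}$, where $\Gamma:=R/\beta+H(B+\log K)$. The function $t\log t-t+1$ is at most $1-t$ on $[0,1]$ and at most $\Gamma(t-1)$ on $[1,e^\Gamma]$. Hence $\KL(\widehat\pi\,\|\,\pi^\star)\le(\Gamma+1)\TV(\widehat\pi,\pi^\star)$ at each prompt.

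Take $k:=\lceil3\Ccov(\Gamma+1)/\varepsilon\rceil$ and $\varepsilon_1:=\varepsilon/(3k(\Gamma+1))$, and implement the selection with error at most $\varepsilon/(3(\Gamma+1))$. By \eqref{eq:gibbs}, the regret is at most $\varepsilon\beta$.

(ii) By \eqref{eq:gibbs} and Pinsker's inequality, regret at most $\beta/10^4$ implies $\TV(\widehat\pi,\pi^\star)<0.008$. Draw ten strings from $\widehat\pi$, accept each with probability $e^{-r/\beta}\ge1/e$, and return the first accepted string, or an arbitrary string if there is none. With draws from $\pi^\star$, an accepted string has law exactly $P_M$. The resulting sampler is therefore within
\[
10\cdot0.008+(1-1/e)^{10}<0.091
\]
of $P_M$, and constant-precision arithmetic keeps this below $0.1$. A time-$T$ post-training algorithm thus yields a learner with time $T\cdot\poly(\log T)$. The extra factor is absorbed by adjusting $c$ and $\eta$.

(iii) Use $M_f$ with the parameters of Theorem~\ref{thm:lower}(i). Treat the seed tokens as the prompt, with their original law, and give reward $1$ exactly when the answer token is correct. The base model has expected reward at least $0.989$. Learning it from logits to total variation $0.01$ gives reward at least $0.97$.

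For the lower bound, repeat the proof of Lemma~\ref{lem:reduce}. Each reward query is answered with one call to $O$, and the final string is obtained by running the output policy on a fresh prompt. A random function is still accepted with probability $1/2$. If the algorithm had expected reward above $0.52$ on every instance, then $f\sim\mathcal F_\kappa$ would be accepted with probability at least $0.52-0.002-Tq^{-n}>0.51$. This contradicts Assumption~\ref{ass:prf}.
\end{proof}

\end{document}
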